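# What the Rumor Boundary Is Worth: Sharp Thresholds for Source Detection on Erdős–Rényi Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Can the source of a rumor be found after a constant fraction of a network has heard it? We answer this question for the susceptible-infected model with exponential delays on an Erdős–Rényi graph with $n$ nodes and mean degree $(d+o(1))\ln^2 n$, observed when a fixed fraction $\rho\in(0,1)$ is infected. Below a critical value of $d$, maximum likelihood finds the source with probability tending to $1-\ln 2$. A message-passing algorithm with almost linear running time comes arbitrarily close to this probability. Above the critical value, every list of $o(n)$ nodes misses the source with high probability.

The critical value is $1/(\rho Z(\beta))$, where $Z(\beta)$ is the blow-up point of an explicit differential equation. Here $\beta=(1-\rho)^2$ if only the infected subgraph is seen, and $\beta=1-\rho$ if its boundary is also seen. The boundary strictly raises the threshold, by a factor that tends to $4$ as $\rho\to1$. Knowing the observation time changes neither threshold.

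## I. Introduction

Misinformation is often noticed only after it has reached a large audience. By then the infected subgraph has many cycles, and few of its edges carried the rumor. We ask how much of the origin survives in such a snapshot, and which parts of the snapshot are worth collecting.

### A. Source Detection Problem

Shah and Zaman [1] introduced source detection in the susceptible-infected (SI) model and showed that the rumor center is the maximum likelihood (ML) estimator on regular trees. Its limiting detection probability tends to $1-\ln2$ as the degree grows [2], and confidence sets of bounded size exist [3]. The rumor center uses only the infected subgraph, although it is remarked in [2] that edges to uninfected nodes carry further information.

Yu and Tan [4] base their approach on this *rumor boundary* and on the observation time. They derive likelihoods on trees and propose a starlike tree approximation for general graphs. They test it on Erdős–Rényi graphs with infected fractions between $0.1$ and $0.6$. Their work leaves open whether any method can succeed at such fractions in a large network, and whether the boundary or the time changes what is possible.

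The guarantees of [2] transfer to random graphs only while the infection stays within a tree-like neighborhood. For the discrete-time independent cascade model on Erdős–Rényi graphs, Zhu and Ying [5] prove detection at early times and impossibility once every node is infected. Berenbrink et al. [6] find phase transitions for that model on trees. For large outbreaks, message-passing methods have been studied numerically [7], [8], and a time horizon for detection was proposed in [9]. We know of no published sharp threshold for SI outbreaks of linear size.

### B. Root Finding Problem

A related problem is to find the root of a uniform recursive tree [10]. Crane and Xu [11] added independent Erdős–Rényi edges to the tree, and root finding under sparse noise of this kind is studied in [12], [13]. That model has no uninfected nodes, and its noise is independent of the arrival order.

In a widespread SI epidemic, the unused edges depend on the infection times, because an old node has fewer of them. This dependence partly masks old nodes inside the infected subgraph and exposes them on the boundary. It is the reason for our two different thresholds.

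### C. Our Approach and Main Contributions

For a fixed infected fraction and mean degree of order $\ln^2n$, we prove the following.

- We locate the exact threshold at which the detection probability falls from $1-\ln2$ to $0$, with and without the boundary.
- There is an interval of degrees in which the source can be found with the boundary, but cannot be confined to $o(n)$ candidates without it.
- Both thresholds are attained in time $n^{1+o(1)}$ without the observation time.

Our analysis of message passing follows the state-evolution method used for hidden cliques [14]. Filtering by degree before applying a tree centrality appears in [12]. Gaussian limits and sums over trees appear in correlation detection [15], and orthogonal expansions give estimation lower bounds in [16]. The main new tool is a signed expansion of the infection tree around its root, in which every term is compared with its own reference law.

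Section II describes the model and Section III states the thresholds. Section IV gives the algorithm and Section V the converse. Sections VI and VII discuss limitations and conclude. All proofs are in the Appendix.

## II. System Model

### A. Rumor Spreading Model

Fix $\rho\in(0,1)$ and $d>0$. Let $G$ be an Erdős–Rényi graph on $n$ labeled nodes with edge probability $p$, and put
$$L=\ln n,\qquad D=np=(d+o(1))L^2,\qquad N=\lfloor\rho n\rfloor .$$
A uniformly chosen source $v^\star$ is infected at time $0$. The rumor crosses each edge after an independent exponential delay of mean $1$. Let $T$ be the time of the $N$th infection, and let $G_N$ be the subgraph induced by the nodes infected by then.

Probabilities include the randomness of $G$, and "w.h.p." means with probability tending to $1$. In the analysis we name nodes by their order of infection, so that $0=t_1<t_2<\cdots$. The observer sees only labels. We write $[x]=\{1,\dots,\lfloor x\rfloor\}$.

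**Lemma 1.** *Let $h(x)=pe^{-x}/(1-p+pe^{-x})$. Stop the process at a stopping time $\bar t$ of the infection times, and set $t_i=\bar t$ for uninfected nodes.*

*(a) Given the infection times so far, each susceptible node is infected at rate $\Lambda(t)=\sum_{t_i<t}h(t-t_i)$.*

*(b) Given the times, $G$ is distributed as a uniformly labeled union of two independent graphs. In the **infection tree**, each infected $i\ge2$ independently picks a parent $\mathrm{pa}(i)=j<i$ with probability $\pi_i(j)\propto h(t_i-t_j)$. The **noise graph** contains each pair $\{i,j\}$ independently with probability $h(|t_i-t_j|)$.*

*(c) W.h.p., $|Dt_i-\ln i|\le\sqrt L$ for all $i\le N$. Given times with $\bar t=O(L/D)$, we have $\pi_i(j)=(1+O(t_i))/(i-1)$, and w.h.p. no node has more than $10L$ children.*

### B. Rumor Source Estimator

The observer knows $n$, $p$ and $\rho$. We compare two observations.

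- **Without the boundary**, the observer sees $G_N$. We set $\beta=(1-\rho)^2$.
- **With the boundary**, the observer also sees the number of uninfected neighbors of each infected node. We set $\beta=1-\rho$.

In each case the ML estimator maximizes the probability of the observation given the source. Since the source is uniform, it has the largest detection probability among all estimators.

## III. Detection Thresholds for Erdős–Rényi Graphs

**Definition 1.** For $\beta>0$, let $U_\beta$ be the power series that solves
$$\Big(z\frac{\mathrm d}{\mathrm dz}\Big)^2U=z\,(e^{U}-1+\beta),\qquad U(0)=0. \tag{1}$$
Let $Z(\beta)$ be its radius of convergence.

**Lemma 2.** *The function $Z$ is finite, positive, continuous and strictly decreasing, and $U_\beta$ blows up at $Z(\beta)$. Moreover, $Z(1)=2$ and $Z(\beta)\sim\frac14\ln^2(1/\beta)$ as $\beta\to0$.*

**Theorem 1.** *In the model of Section II, take either observation with its value of $\beta$, and let*
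$$d_c=\frac1{\rho\,Z(\beta)}.$$

*(a) If $d<d_c$, the detection probability of the ML estimator tends to $1-\ln2$. For every $\zeta>0$, a randomized algorithm that w.h.p. runs in time $n^{1+o(1)}$ finds the source with probability at least $1-\ln2-\zeta$ for large $n$.*

*(b) If $d>d_c$, every rule that outputs $o(n)$ nodes misses the source w.h.p. This holds even if $T$ is revealed. With the boundary, it holds even if all of $G$ is revealed as well.*

Lemma 2 and Theorem 1 give the value of the boundary.

**Corollary 1.** *Let $d_0=1/(\rho Z((1-\rho)^2))$ and $d_\partial=1/(\rho Z(1-\rho))$. Then $d_0<d_\partial$. For $d_0<d<d_\partial$, the optimal detection probability tends to $1-\ln2$ with the boundary and to $0$ without it. The ratio $d_\partial/d_0$ tends to $1$ as $\rho\to0$ and to $4$ as $\rho\to1$.*

At $\rho=1/2$, numerical evaluation of the series gives $d_0\approx0.48$ and $d_\partial\approx0.68$.

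The constants have an informal explanation. Node $i$ has about $a=\ln(N/i)$ children, and its noise degree is reduced by about $a$. It therefore has $(1-\rho)a$ more infected neighbors, and $(1-\rho)a$ fewer uninfected neighbors, than a typical infected node. With $s=a/\sqrt{\rho D}$, the squared signal-to-noise ratios of these two counts are $(1-\rho)^2s^2$ and $\rho(1-\rho)s^2$. The observed counts thus give $\beta s^2$ in both cases. The children of an old node are often old themselves, and feeding their evidence back produces the term $e^U-1$ in (1).

## IV. Message-Passing Algorithm Below the Threshold

The algorithm finds a set enriched in old nodes, distills it to a set of very early nodes, and returns their distance center. Put
$$c=(1-\varepsilon)\rho D,\qquad J=\lceil0.9\log_2L\rceil,\qquad m=\lceil e^{L^{0.9}}\rceil,\qquad \theta_j=\frac{c_1L}{(j+1)^6}.$$
The constants $\varepsilon,c_1,r$, the bounded Lipschitz vector functions $\psi_0,\dots,\psi_{r-1}$ and the half-space $\mathcal H$ are chosen in the proofs. They do not depend on $n$. We write $\deg(v,B)$ for the number of neighbors of $v$ in $B$.

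**Algorithm 1.**

1. Place each infected node independently in class $V_0$ with probability $\varepsilon_0=1-\varepsilon$, and in class $V_j$ with probability $\varepsilon_j=\varepsilon/(2j^2)$ for $1\le j\le J+2$. The remaining nodes form an unused class.

2. For $u\in V_0$, let $\xi_u=(\deg(u,V_0)-c)/\sqrt c$ if the boundary is not seen. If it is seen, keep each boundary edge with probability $1-\varepsilon$, let $\mathrm{out}(u)$ count the kept edges at $u$, and put
$$\xi_u=\frac{(1-\rho)\deg(u,V_0)-\rho\,\mathrm{out}(u)}{\sqrt{(1-\rho)c}}.$$

3. Each $u\in V_0$ samples $\lceil c^2\rceil$ uniform *reference nodes* from $V_0$. Set $X_u^0=\xi_u$ and
$$X_u^{i+1}=\Big(\xi_u,\ \frac1{\sqrt c}\sum_{w\in V_0,\,w\sim u}\big[\psi_i(X^i_{w\to u})-\bar\psi_{i,u}\big]\Big). \tag{2}$$
Here $\bar\psi_{i,u}$ is the average of $\psi_i(X_w^i)$ over the reference nodes of $u$. The message $X^i_{u\to v}$ is defined like $X_u^i$, with the neighbor $v$ omitted from the degree and from the sum. Let $B_0=\{u\in V_0:X_u^r\in\mathcal H\}$.

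4. For $0\le j<J$, let $B_{j+1}=\{v\in V_{j+1}:\deg(v,B_j)>p|B_j|+\theta_j\}$.

5. The score of $x\in V_{J+2}$ is the $\lceil L^{0.8}\rceil$th largest value of $\deg(v,B_J)$ among its neighbors $v\in V_{J+1}$, or $0$ if it has too few such neighbors. Let $\mathcal C$ consist of the nodes whose score is at least the $m$th largest score. Abort if $|\mathcal C|>m^{5/4}$.

6. Return a node $v$ that minimizes $\sum_{x\in\mathcal C}\mathrm{dist}_{G_N}(v,x)$.

All degrees are $O(D)$ w.h.p., and the last step needs $n^{o(1)}$ breadth-first searches. The running time is therefore $n^{1+o(1)}$.

Assume $d<d_c$, and fix $\varepsilon,\kappa\in(0,\frac12)$ with
$$(1-\varepsilon)(1-2\kappa)^2>\rho\,d\,Z(\beta). \tag{3}$$
In analyzing the algorithm we condition on times that satisfy Lemma 1(c). We also condition on the classes. By Hoeffding's inequality, we may assume that each class meets $[x]$ in its expected number of nodes up to $O(x^{2/3})$, for all $L\le x\le N$.

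**Lemma 3.** *For every $\eta>0$, one can choose $r$, the $\psi_i$ and $\mathcal H$ so that, for large $n$, we have $\mathbb E|B_0|\le\eta^2n$, and $\mathbb P(u\notin B_0\mid\mathrm{pa}(u))\le\eta$ for all $u\in V_0$ with $2\le u\le n^{2\kappa}$.*

**Lemma 4.** *Take $c_1$ small and then $\eta$ small. With probability $1-O(\eta)-o(1)$, we have $|\mathcal C|\ge m$ and $\mathcal C\subseteq[m^{5/4}]$.*

**Proposition 1.** *Algorithm 1 returns the source with probability at least $1-\ln2-O(\eta)-o(1)$.*

## V. Limits on All Estimators

**Proposition 2.** *For every $d>0$, no estimator has detection probability above $1-\ln2+o(1)$, even given $G$, $G_N$ and $T$.*

**Proposition 3.** *Part (b) of Theorem 1 holds.*

Propositions 1–3 prove Theorem 1.

For Proposition 3, we write each tree edge at the source as a randomly redirected edge plus a signed correction. We repeat this below every correction. The result is a sum over subtrees containing the source. For each subtree we disclose the rest of the early epidemic and bound the remaining signed measure in $L^2$. The contribution of subtrees with $k$ edges is controlled by the $k$th coefficient of $e^{U_\beta}$, and the contributions are summable when $d>d_c$.

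## VI. Further Discussions

### A. Limitations of the Results

We assume exponential delays, a fixed $\rho$, and mean degree of order $\ln^2n$. We make no claim at $d=d_c$. The limits in $\rho$ in Corollary 1 are taken after $n\to\infty$. The constants in Algorithm 1 are chosen for the proof, and we do not claim that it is competitive on small networks.

### B. Extensions to Other Markovian Models

Phase-type delays, proposed in [4], change the relation between the age of a node and its number of children. We expect them to change the scale of the threshold. It would also be useful to determine the value of the boundary when the degrees are heterogeneous.

## VII. Conclusion

For a widespread SI epidemic on an Erdős–Rényi graph with mean degree of order $\ln^2n$, source detection has an all-or-nothing transition. Below the threshold, the source is found as often as on a regular tree of large degree. Above it, no sublinear list is reliable. The number of uninfected neighbors of each infected node moves this threshold, while the remaining edges and the observation time move it no further.

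## Appendix

### A. Proof of Lemma 1

Give every pair of nodes a delay, which is exponential for an edge and infinite otherwise. These delays are independent with hazard rate $h$, and $\mathbb P(\text{edge}\mid\text{delay}>x)=h(x)$. A history fixes the delays of the tree pairs. For every other pair it says exactly that the delay exceeds $|t_i-t_j|$. Its density is
$$\prod_{i\ge2\text{ infected}}h(t_i-t_{\mathrm{pa}(i)})\prod_{\{i,j\}}\mathbb P(\text{delay}>|t_i-t_j|).$$
This gives (a) and (b).

With $i$ nodes infected at time $t$, the total infection rate lies between $i(n-i)pe^{-t}$ and $i(n-i)p$. For independent unit exponentials $E_j$, Kolmogorov's inequality gives
$$\sum_{j<i}\frac{nE_j}{j(n-j)}=\ln i+O_{\mathbb P}(1)$$
uniformly in $i\le N$. The rate bounds up to time $1$ show that $t_N=O(L/D)$ w.h.p. The factor $e^{-t}$ then changes $Dt_i$ by $O(L^2/D)=O(1)$. The formula for $\pi_i$ follows from $pe^{-x}\le h(x)\le p$. Finally, the number of children of a node is a sum of independent indicators with mean at most $(1+o(1))L$, so a Chernoff bound completes (c). ∎

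### B. Proof of Lemma 2

Let $K_l(\beta)=[z^l]e^{U_\beta}$. Equation (1) says that $[z]U_\beta=\beta$ and $[z^{l+1}]U_\beta=K_l/(l+1)^2$ for $l\ge1$. Hence $e^{U_\beta}$ also has radius $Z(\beta)$. Decomposing a rooted tree into its branches gives
$$K_l(\beta)=\frac1{l!}\sum_\tau\frac{\beta^{\,\#\text{leaves of }\tau}}{\prod_{x\ne0}|\tau_x|^2}. \tag{4}$$
The sum is over trees on $\{0,\dots,l\}$ rooted at $0$, and $\tau_x$ is the subtree rooted at $x$. The root never counts as a leaf.

By (4), $-\ln Z=\limsup_l l^{-1}\ln K_l$ is nondecreasing, convex and $1$-Lipschitz in $\ln\beta$. Since $U_1=-2\ln(1-z/2)$, we have $Z(1)=2$. Thus $Z$ is finite, positive and continuous.

The function $u(r)=U_\beta(r^2/4)$ solves $(ru')'=r(e^u-1+\beta)$. It continues analytically while it stays bounded. By Pringsheim's theorem, it therefore blows up at $2\sqrt Z$.

Let $I_0$ be the modified Bessel function, so that $\ln I_0(r)\sim r$. Comparison with linear equations gives $u+\beta\ge\beta I_0(r)$, and $u+\beta\le\beta I_0(e^{a/2}r)$ as long as $u\le a$. Since $a>0$ is arbitrary, $u$ reaches $1$ at a point $r_1\sim\ln(1/\beta)$ as $\beta\to0$. On $[r_1,2r_1]$ we have $u'\ge\frac12\int_{r_1}^r(e^u-1)$, which forces blow-up by $r_1+O(1)$. This proves the asymptotic formula.

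A convex nondecreasing function that tends to $-\infty$ at $-\infty$ is strictly increasing. Hence $Z$ is strictly decreasing. ∎

### C. Proof of Lemma 3

Define the scaled age $s_u=(1-\varepsilon)\ln(N/u)/\sqrt c$. These ages lie in a fixed compact interval. Let $\mathbf g$ denote a standard Gaussian vector of the appropriate dimension. We choose each $\psi_i$ so that $\psi_i(\mathbf g)$ has mean zero and identity covariance, and set
$$\mu_0(s)=\sqrt\beta\,s,\qquad \mu_{i+1}(s)=\Big(\sqrt\beta\,s,\ \int_0^s\mathbb E\psi_i(\mathbf g+\mu_i(x))\,\mathrm dx\Big).$$

**Gaussian limit.** Fix an infection tree with degrees $O(L)$. W.h.p., computing $X_u^r$ explores $L^{O(1)}$ nodes. A noise edge or reference link reaches any specified node with probability $L^{O(1)}/n$. Thus, uniformly in $u$, the exploration w.h.p. meets no node twice. We may therefore analyze the version of (2) in which every recursive call draws fresh noise edges and reference nodes.

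We claim that, for every bounded Lipschitz $F$,
$$\mathbb E[F(X_u^i)\mid\text{tree}]-\mathbb EF(\mathbf g+\mu_i(s_u))\to0\quad\text{in probability}. \tag{5}$$
The convergence is uniform in $u\in V_0$, and uniform under conditioning on the parents of any fixed number of nodes. Omitting one neighbor changes $X_u^i$ by $O(1/L)$, so (5) also applies to messages.

Since $h$ is $O(p)$-Lipschitz, Lemma 1(c) gives
$$\sum_{w\le N}\big|h(|t_u-t_w|)-h(T-t_u)\big|=O\Big(p\sum_{w\le N}(T-t_w)\Big)=O(\sqrt L). \tag{6}$$
Put $a=\ln(N/u)$. Up to errors $o(L)$, the noise degree of $u$ in $V_0$ has mean $c-(1-\varepsilon)\rho a$, and $\mathrm{out}(u)$ has mean $(1-\varepsilon)(1-\rho)(D-a)$. The number of children of $u$ in $V_0$ is $(1-\varepsilon)a+o_{\mathbb P}(L)$. The central limit theorem now gives (5) for $i=0$, under both observations.

For the induction step, let $\bar\psi$ be the average of $\mathbb E[\psi_i(X_w^i)\mid\text{tree}]$ over $w\in V_0$. Almost all $w$ have $s_w=o(1)$, so $\bar\psi\to0$ in probability. Also $\bar\psi_{i,u}=\bar\psi+O_{\mathbb P}(1/c)$, so we may center (2) by $\bar\psi$. The parent of $u$ contributes $o(1)$, and two sums remain.

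- *Noise neighbors.* Given the tree, the contributions of the possible neighbors are independent and of size $O(c^{-1/2})$. Their total mean is $O(\sqrt{L/c})=o(1)$, by (6) and the definition of $\bar\psi$. Their covariance tends to the identity, and their covariance with $\xi_u$ tends to $0$. The central limit theorem applies jointly with $\xi_u$.
- *Children.* Given the tree, their sum has variance $O(L/c)=o(1)$. Apply (5) to each possible child $w$, with the additional conditioning $\mathrm{pa}(w)=u$. Up to $o_{\mathbb P}(1)$, the sum equals
$$c^{-1/2}\sum_{w\in V_0,\,w>u}\pi_w(u)\,\mathbb E\psi_i(\mathbf g+\mu_i(s_w)).$$
This is a Riemann sum for the integral in $\mu_{i+1}(s_u)$.

This proves (5).

**Choice of the functions.** Let $e_\mu=\exp(\langle\mu,\mathbf g\rangle-|\mu|^2/2)$. Then
$$\mathbb E\psi_i(\mathbf g+\mu)=\mathbb E[\psi_i(\mathbf g)(e_\mu-1)],\qquad \mathbb E(e_\mu-1)(e_{\mu'}-1)=e^{\langle\mu,\mu'\rangle}-1.$$
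The functions $e_{\mu_i(s)}-1$ form a compact subset of Gaussian $L^2$. They are therefore uniformly approximated by a finite-dimensional space of bounded Lipschitz functions of mean zero. Let $\psi_i$ list an orthonormal basis of such a space.

By induction, $\langle\mu_r(s),\mu_r(s')\rangle$ can be made uniformly as close as we wish to $U^{(r)}(ss')$, where $U^{(0)}(z)=\beta z$ and
$$U^{(i+1)}(ss')=\beta ss'+\int_0^s\!\!\int_0^{s'}\big(e^{U^{(i)}(xy)}-1\big)\,\mathrm dy\,\mathrm dx .$$
The series $U^{(r)}$ has nonnegative coefficients and agrees with $U_\beta$ through degree $r+1$. Hence $U^{(r)}(z)\to\infty$ for $z>Z(\beta)$.

By (3), there is $s_*$ with $s_*^2>Z(\beta)$ and $s_u\ge s_*$ for all $u\le n^{2\kappa}$. We can thus make $\mu=\mu_r(s_*)$ arbitrarily long, with $\langle\mu_r(s),\mu\rangle\ge|\mu|^2-1$ for $s\ge s_*$ in our interval. Take $\mathcal H=\{x:\langle x,\mu\rangle\ge|\mu|^2/2\}$. Both assertions follow from (5), since $\mu_r(0)=0$. ∎

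### D. Proof of Lemma 4

Put $\eta_j=\eta2^{-j}$ and $\kappa_j=\kappa(1+1/(j+1))$. Let $\mathcal E_j$ be the event that $|B_i|\le\eta_in$ for all $i\le j$, with $\mathcal E_{-1}$ certain. Write $V_{\le j}=V_0\cup\dots\cup V_j$. Among infected nodes, $B_j$ uses only edges inside $V_{\le j}$.

For $v\in V_{j+1}$, let $g_v$ count its tree neighbors in $B_j$, and put $\Delta_v=\deg(v,B_j)-p|B_j|$. Given the tree and $B_0,\dots,B_j$, the noise edges from $v$ to $B_j$ are independent. On $\mathcal E_j$,
$$\Delta_v\ \text{ has mean }(1-p)g_v+O(\eta_jL)\text{ and variance at most }\eta_jD. \tag{7}$$
For small $\eta$ and large $n$, Bernstein's inequality gives $|\Delta_v-(1-p)g_v|\le\theta_j/2$, except with probability $\eta_j^2$, uniformly in $j\le J$.

**The sets shrink.** At most $4n/\theta_j=o(\eta_{j+1}n)$ nodes have tree degree above $\theta_j/2$. On $\mathcal E_j$, every other node enters $B_{j+1}$ with probability at most $\eta_j^2$. Markov's inequality and Lemma 3 give $\mathbb P(\mathcal E_J)\ge1-O(\eta)$.

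**Early nodes are retained.** Let $f_j$ be the maximum of $\mathbb P(u\notin B_j,\ \mathcal E_{j-1}\mid\mathrm{pa}(u))$ over $u\in V_j$ with $2\le u\le n^{\kappa_j}$ and over the values of $\mathrm{pa}(u)$. Then $f_0\le\eta$.

Take $v\in V_{j+1}$ with $v\le n^{\kappa_{j+1}}$. Its parent is independent of $B_0,\dots,B_j$. Consider its children in $V_j\cap(n^{\kappa_{j+1}},n^{\kappa_j}]$. Their expected number $\bar g$ is at least a constant times $L/(j+1)^4$. Put $\gamma_j=1/(4(j+1)^2)$, and choose $c_1$ so that $\gamma_j\bar g\ge3\theta_j$.

By Chebyshev's inequality, there are at least $(1-\gamma_j)\bar g$ such children, except with probability $L^{-1+o(1)}$. By Markov's inequality, the probability that $\mathcal E_{j-1}$ holds and at least $(1-2\gamma_j)\bar g$ of them lie outside $B_j$ is at most $f_j/(1-2\gamma_j)$. Otherwise, on $\mathcal E_j$, we have $g_v\ge3\theta_j$. Therefore
$$f_{j+1}\le\frac{f_j}{1-2\gamma_j}+\eta_j^2+L^{-1+o(1)},$$
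which gives $f_J=O(\eta)+o(1)$.

**Estimating the order.** Call $u\in V_J$ *free* if its parent is outside $V_{\le J}$, and put $n_u=|[u-1]\setminus V_{\le J}|$. Because of the unused class, $n_u$ is of order $u$ for $u>L$. Define the nonincreasing function
$$\lambda(x)=\sum_{u\in B_J\text{ free},\ u>x}\frac1{n_u}=O(L).$$
The sum of $1/n_u$ over all free $u\in V_J\cap(m^{1.15},m^{1.25}]$ has mean $(0.1+o(1))\varepsilon_JL^{0.9}$ and variance $o(1)$. On $\mathcal E_{J-1}$, the part contributed by $u\notin B_J$ has at most $f_J$ times this mean. So with probability $1-O(\eta)-o(1)$, both $\mathcal E_J$ and
$$\lambda(m^{1.15})-\lambda(m^{1.25})\ge L^{0.8} \tag{8}$$
hold.

Condition on the tree and noise edges inside $V_{\le J}$ and on the other data used to compute $B_J$. Assume that these two events hold. The free nodes choose independent parents in $[u-1]\setminus V_{\le J}$, uniformly up to factors $1+O(L/D)$. Also $\eta_J\le L^{-0.9}$. By (7) and Bernstein's inequality, each $v\in V_{J+1}$ satisfies
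$$|\Delta_v-\lambda(v)|\le L^{0.7},$$
except with probability $q=\exp(-c_2L^{0.3})$, whatever its parent is. Here $c_2>0$ is a constant.

Let $A=\{v\in V_{J+1}:\Delta_v\ge\lambda(m^{1.25})+2L^{0.7}\}$. By (8), a node $v\le m^{1.15}$ of this class is in $A$ with probability at least $1-q$. A node $v>m^{1.25}$ is in $A$ with probability at most $q$. Hence, w.h.p.,
$$\sum_{v\in A,\ v>m^{1.25}}\frac1v\le\sqrt q,\qquad |A|\le2n\sqrt q .$$

Now expose the edges inside $V_{\le J+1}$. Take $x\in V_{J+2}$ with $x>m^{1.25}$. Its children and noise neighbors in $A$ are counted by independent indicators of total mean $O(D\sqrt q)$. Thus $x$ has at least $L^{0.8}$ neighbors in $A$ with probability at most
$$\big(O(D\sqrt q)\big)^{L^{0.8}-1}=o(1/n).$$

On the other hand, each $x\in V_{J+2}\cap[m^{1.1}]$ w.h.p. has more than $L^{0.8}$ children in $V_{J+1}\cap(m^{1.1},m^{1.15}]$, and w.h.p. all of them are in $A$. There are $m^{1.1-o(1)}$ such nodes $x$.

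So w.h.p. at least $m$ nodes of $V_{J+2}$ have at least $L^{0.8}$ neighbors in $A$, and all such nodes lie in $[m^{5/4}]$. They score higher than all other nodes, which proves the lemma. ∎

### E. Proof of Proposition 1

We first show that $\mathcal C$ samples the early branches in the right proportions. Put $m_1=\lceil m^{2/3}\rceil$.

W.h.p., the set $\mathcal C$ is produced by some vector $\boldsymbol\theta$ of $J+1$ integer thresholds in $[0,3D]$. There are $m^{o(1)}$ such vectors. For each fixed vector, run the same steps after deleting the tree edges of the nodes $2,\dots,m_1$. Let $\mathcal C^\circ(\boldsymbol\theta)$ be the result, intersected with $[m^{5/4}]$. This set is independent of the parents of $2,\dots,m_1$.

The deletion affects only nodes within $O(\ln L)$ edges or reference links of $[m_1]$. All degrees, including those of reference links, are $L^{O(1)}$ w.h.p. So on the event of Lemma 4, w.h.p. $\mathcal C$ differs from one of the sets $\mathcal C^\circ(\boldsymbol\theta)$ in $o(m)$ nodes.

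For $j\le m_1$, let $R_j$ be the component of $j$ in the infection tree after the deletion. The sum $W_i=\sum_j|R_j\cap[i]|^2$ satisfies
$$W_{m_1}=m_1,\qquad \mathbb EW_{i+1}\le\Big(1+\frac{2+o(1)}i\Big)\mathbb EW_i+1.$$
Hence $y_j=|R_j\cap\mathcal C^\circ(\boldsymbol\theta)|$ satisfies $\mathbb E\sum_jy_j^2\le m^{11/6+o(1)}$.

Fix a node $k$. Let $b_j$ indicate that $j$ is in the subtree of $k$, and let $\bar b_i=i^{-1}\sum_{j\le i}b_j$. Let $\hat b_j$ be the conditional mean of $b_j$ given the parents of earlier nodes. Chebyshev's inequality and a union bound give, w.h.p. for all $\boldsymbol\theta$,
$$\sum_{j\le m_1}y_j(b_j-\hat b_j)=o(m),\qquad \max_jy_j=o(m).$$

For $k<j\le m_1$ we have $\hat b_j=\bar b_{j-1}+O(L^{0.9}/D)$. Thus $\bar b_i$ is a martingale with increments $O(1/i)$, plus a total drift $O(L^{1.8}/D)=o(1)$. For fixed $K>k$, Doob's inequality now shows that the fraction of $\mathcal C$ in the subtree of $k$ is
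$$\bar b_K+O_{\mathbb P}(K^{-1/2})+o_{\mathbb P}(1).$$

As $n\to\infty$, the tree on $[K]$ converges in law to a uniform recursive tree. As $K\to\infty$, the fractions in its root branches converge to uniform stick-breaking. These pieces sum to $1$, and the largest is below $1/2$ with probability $1-\int_{1/2}^1\mathrm dx/x=1-\ln2$. So with the probability claimed, every branch of the source contains less than half of $\mathcal C$.

Finally, $\mathbb E\sum_{i\le m^{5/4}}2^{\mathrm{depth}(i)}=m^{O(1)}$, so all nodes of $[m^{5/4}]$ have depth $O(L^{0.9})$ w.h.p. The ball of radius $L^{0.95}$ around $v^\star$ in $G$ is w.h.p. a tree, because $D^{O(L^{0.95})}=n^{o(1)}$. Any minimizer in the last step lies within distance $O(L^{0.9})$ of the source, where all relevant distances are tree distances. In a tree, a node whose branches each contain less than half of $\mathcal C$ is the unique minimizer. ∎

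### F. Proof of Proposition 2

Fix $K$. Reveal $G$, the unrooted infection tree and all infection times, except for the assignment of $t_1,\dots,t_K$ to the first $K$ nodes. Given $G$, the density of a history is proportional to
$$\exp\Big(-\sum_{\{u,w\}\in E(G)}|t_u-t_w|\Big).$$
All degrees are $(1+o(1))D$ w.h.p., and $t_K=O_{\mathbb P}(1/D)$. Permuting the first $K$ times therefore changes the exponent by $o_{\mathbb P}(1)$. So all orders compatible with the tree are asymptotically equally likely, as they are in a uniform recursive tree on $K$ nodes.

The best guess in that model is the node that begins the most such orders. This is the rumor center, which is a centroid [1]. Its success probability tends to $1-\ln2$ as $K\to\infty$, by the stick-breaking computation above. ∎

### G. Proof of Proposition 3

Fix $z$ with $1/(\rho d)<z<Z(\beta)$. Let $\varepsilon>0$ be small, and put
$$\delta=\varepsilon^7,\qquad n_1=\lfloor n/\sqrt L\rfloor,\qquad n_2=\lfloor\delta n\rfloor,\qquad t_*=t_{n_2}.$$
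Condition on times $t_1,\dots,t_{n_2}$ that satisfy Lemma 1(c). All estimates are uniform in these times. The other $n-n_2$ nodes are called *late*.

Constants $C$ may depend on $\varepsilon$. The notation $o(k)$ means $(k+1)\,o(1)$, uniformly for $0\le k<n_1$. It suffices to treat a deterministic rule that lists at most $q_n=o(n)$ labels.

**Step 1: Independent late times.** For $t\ge t_*$, let $\bar\Lambda$ and $\nu$ solve the Volterra system
$$\bar\Lambda(t)=\sum_{i\le n_2}h(t-t_i)+(n-n_2)\int_{t_*}^th(t-x)\,\mathrm d\nu(x),\qquad \nu(t)=1-e^{-\int_{t_*}^t\bar\Lambda}.$$
Define $t_\pm$ by $\nu(t_\pm)=\rho\pm\varepsilon$. Since $\delta D/2\le\bar\Lambda\le D$ for $t\le1/2$, we have $t_+-t_*\le C/D$. Stop the process at $t_+$, and regard $\nu$ as a law whose remaining mass is at $t_+$.

Let $\mathbb P'$ be the model in which the late times are independent with law $\nu$, and the graph is generated from the times as in Lemma 1(b). We show that the relative entropy of $\mathbb P$ with respect to $\mathbb P'$ is bounded.

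Under $\mathbb P$, let $A(t)$ be the number of late infections by time $t$, minus $(n-n_2)\nu(t)$. Integration by parts gives $|\Lambda(t)-\bar\Lambda(t)|\le2p\sup_{x\le t}|A(x)|$. Thus $A$ is a martingale with second moment at most $n$, plus a drift of rate at most $3D\sup_{x\le t}|A(x)|$. The inequalities of Doob and Gronwall give $\mathbb E\sup_{t\le t_+}A(t)^2\le Cn$. The relative entropy is therefore at most
$$n\,\mathbb E\int_{t_*}^{t_+}\frac{(\Lambda-\bar\Lambda)^2}{\bar\Lambda}\,\mathrm dt\le C.$$

It follows that events of vanishing $\mathbb P'$-probability have vanishing $\mathbb P$-probability. We work under $\mathbb P'$ from now on. There, w.h.p., $t_-<T<t_+$ and no node has more than $10L$ children in $[n_1]$. We bound the probability that these two events hold and the source is listed.

**Step 2: Signed expansion.** Fix the parents of $2,\dots,n_1$. Start with $I=\{1\}$ and process $i=2,\dots,n_1$ in order. If $\mathrm{pa}(i)\notin I$, keep its tree edge. Otherwise, choose $i'$ uniformly among the late nodes that are not yet partners of members of $I$. Use the following identity between point masses on edges:
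$$[\mathrm{pa}(i),i]=[\mathrm{pa}(i),i']+\big([\mathrm{pa}(i),i]-[\mathrm{pa}(i),i']\big).$$
In the first term we call $i$ an *orphan*, and its edge is *redirected*. In the second term $i$ becomes a *member* of $I$, with *partner* $i'$.

This writes the law exactly as a sum of signed measures, indexed by the sets $I\subseteq[n_1]$ that contain $1$. Fix such a set, with $|I|=k+1$. The parents of its members form an increasing tree $\tau$ on $I$. By Lemma 1(c), the weight $w_\tau$ of this tree satisfies
$$0\le w_\tau\le e^{o(k)}w_I,\qquad w_I=\prod_{i\in I\setminus\{1\}}\frac1{i-1}.$$
We set $w_\tau=0$ if the bound on children fails. The other parents keep their product law. Note that
$$\sum_{|I|=k+1}k!\,w_I\le\Big(\sum_{i<n_1}\frac1i\Big)^k\le L^k. \tag{9}$$
Since late nodes are exchangeable, we may fix the partners. Given the partners, the redirected edges are independent.

**Step 3: A richer observation.** Disclose $I$, the parents of the nodes in $[n_1]\setminus I$, and the labels of the nodes in $[n_2]\setminus I$. Let $\Omega$ be the set of remaining labels, and let $n'=|\Omega|=(1-\delta+o(1))n$. The members and partners receive labels through a uniform injection $\phi$ into $\Omega$. We call these $2k+1$ labels *special*.

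Every label $x$ displays a *mark* $\sigma_x$. The mark is the true time, except that a member displays an independent false time, drawn from $\nu$ conditioned on $[t_*,t_-]$. Put
$$\alpha=\frac1{\rho-\varepsilon},\qquad f(x)=\alpha\mathbf 1\{\sigma_x\le t_-\}.$$
Given $\phi$, the marks in $\Omega$ have density $\prod_{j\in I}f(\phi(j))$ with respect to independent samples from $\nu$.

Represent a noise edge by a Poisson number of parallel edges with mean $\tilde h=-\ln(1-h)$. Split the edges not already disclosed into three layers, and display each layer.

1. Layer 1 has Poisson$(p_1)$ edges on every pair, where $p_1=(1-\varepsilon)p$. It also has the signed edges of the members.
2. Layer 2 has Poisson$(a_e)$ edges on each pair $e=\{x,y\}$, where $a_e=\tilde h(|t_x-t_y|)-(1-\varepsilon/2)p$ uses the true times. It also has the redirected edges.
3. Layer 3 gives each label $y$ a list, with Poisson$(p_3)$ entries for every other label, where $p_3=\varepsilon p/4$. If $y$ belongs to an infected node outside $[n_1]$, its parent is added to the list.

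If the boundary is not observed, erase layer 1 on all pairs that meet a label with mark $t_+$, and put $\chi(x)=\mathbf 1\{\sigma_x<t_+\}$. Otherwise put $\chi\equiv1$.

False times never exceed $t_-$. Hence the marks determine the event $t_-<T<t_+$, and on this event they determine $T$ and the infected set. The observation allowed in Theorem 1(b) is then a function of what we have disclosed and displayed.

Define a reference law $Q$ as follows. The source label $v$ is uniform in $\Omega$, the marks in $\Omega$ are independent with law $\nu$, and layer 1 is pure Poisson noise. These are mutually independent. Given them, layers 2 and 3 have a law $Q_\sigma$ that depends only on the marks and the disclosed data.

Let $g(\phi)$ be the density of layers 2 and 3, given $\phi$ and the marks, with respect to $Q_\sigma$. For $S\subseteq I\setminus\{1\}$ and $s\in\{0,1\}^S$, let $\phi^s$ exchange the labels of $j$ and $j'$ whenever $s_j=1$. The next lemma is proved in Appendix H.

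**Lemma 5.** *For small $\varepsilon$ and large $n$, one can choose $Q_\sigma$ and a number $M$, depending only on the disclosed data, with the following properties.*

*(a) $\mathbb EM\le e^{\varepsilon(k+1)}$. The expectation is over the disclosed parents, and $M=0$ when they violate the bound on children.*

*(b) If that bound holds and $f>0$ on $\phi(I)\cup\{\phi(j'):j\in S\}$, then*
$$\Big\|\sum_{s\in\{0,1\}^S}(-1)^{|s|}g(\phi^s)\Big\|_{L^2(Q_\sigma)}\le\varepsilon^{|S|}M.$$

**Step 4: The main layer.** Let $N_e$ be the edge counts in layer 1, and put $Y_e=N_e/p_1-1$. Adding one edge at $e$ has density $1+Y_e$. Given the disclosed data, our signed measure therefore has $Q$-density
$$\Phi=\sum_\tau w_\tau\,\mathbb E_\phi\Big[g(\phi)\prod_{j\in I}f(\phi(j))\prod_{j\in I\setminus\{1\}}\Big(Y_{\phi(\mathrm{pa}(j))\phi(j)}-\chi(\phi(j'))\,Y_{\phi(\mathrm{pa}(j))\phi(j')}\Big)\Big],$$
where $\phi$ is conditioned on $\phi(1)=v$.

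Expanding gives $\Phi=\sum_Hc_H\prod_{e\in H}Y_e$, where $H$ ranges over forests with $k$ edges. The coefficients do not depend on layer 1. By orthogonality,
$$\|\Phi\|^2_{L^2(Q)}=p_1^{-k}\,\mathbb E_{v,\sigma}\sum_H\|c_H\|^2_{L^2(Q_\sigma)}. \tag{10}$$

*Leaves.* For each leaf $j$ of $\tau$, exchange $\phi(j)$ and $\phi(j')$ in the second term of its factor. This preserves the law of $\phi$ and changes no other $Y$. Both terms now contain $\chi(\phi(j))Y_{\phi(\mathrm{pa}(j))\phi(j)}$. They have weights $f(\phi(j))$ and $-f(\phi(j'))$, and the arguments of $g$ differ by the exchange.

If exactly one weight is nonzero, only that term remains. If both are nonzero, we obtain $\alpha$ times a difference of the kind in Lemma 5. Summing over the two terms at every leaf, the factor $g$ and the leaf weights thus have norm at most
$$M\prod_{j\text{ leaf}}\chi(\phi(j))\big(|f(\phi(j))-f(\phi(j'))|+\varepsilon\alpha\big).$$

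Average this bound over the labels $\phi(j')$ of the partners of the leaves. It is nonnegative, so dropping injectivity costs only a factor $e^{o(k)}$. Suppose for now that the fraction of $\Omega$ with $f>0$ is within $\varepsilon$ of $1/\alpha$. Then a leaf with label $x$ contributes at most
$$\ell(x)=\chi(x)\big(|f(x)-1|+2\varepsilon\alpha\big).$$

*Other members.* Suppose that $b$ non-leaf members use the second term of their factor. Each becomes the top of a new component of $H$, with at least one edge. Its partner becomes a leaf of $H$, with weight $\chi\le\ell/\varepsilon$. So $H$ has $b+1$ components and $k+b+1$ vertices.

For a tree $\Gamma$ with top $x$, let $\omega(\Gamma,x)$ be the product, over its other vertices $y$, of a weight divided by the size of the subtree at $y$. The weight is $\ell(y)$ at a leaf and $f(y)$ elsewhere.

To recover a term from $H$, choose a top in each component not containing $v$, and a leaf of $H$ to be its partner. There are at most $k^b$ choices of partners. Gluing each top to the position of its partner must give a tree on $k+1$ vertices. It remains to order this tree increasingly. By the hook formula for trees [1], the number of orders is $k!$ divided by the product of its non-root subtree sizes. These sizes are at least the corresponding sizes in $H$. Hence
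$$\|c_H\|\le Ce^{o(k)}\,\frac{k!\,w_IM\,(Ck)^b}{(n')^{k+b}}\ \omega(\Gamma_0,v)\prod_{\Gamma\ne\Gamma_0}\sum_{x\in\Gamma}\omega(\Gamma,x), \tag{11}$$
where $\Gamma_0$ is the component of $v$.

*Summing over forests.* Under $Q$ the marks are independent and $\mathbb Ef^2=\alpha$. Put $\beta'=\mathbb E\ell^2/\alpha$. By (4), the sum of $\mathbb E\,\omega(\Gamma,x)^2$ over trees in $\Omega$ with $l$ edges and a given top $x$ is at most $(\alpha n')^lK_l(\beta')$.

As $\varepsilon\to0$, the labels with $f>0$ contribute $(1-\rho)^2$ to $\beta'$. The labels with mark $t_+$ contribute $\rho(1-\rho)$ with the boundary, and $0$ without it. The remaining labels contribute $O(\varepsilon)$. Thus $\beta'\to\beta$ under both observations, and $z<Z(\beta')$ for small $\varepsilon$.

Square (11) and use $(\sum_{x\in\Gamma}\omega)^2\le|\Gamma|\sum_{x\in\Gamma}\omega^2$. With $\tilde K(x)=\sum_{l\ge1}(l+1)K_l(\beta')x^l$, equation (10) gives
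$$\|\Phi\|^2\le Ce^{o(k)}(k!\,w_IM)^2\Big(\frac{\alpha}{n'p_1}\Big)^k\sum_{b\ge0}\frac1{b!}\Big(\frac{Ck^2}{n'}\Big)^b[x^k]\,e^{U_{\beta'}(x)}\tilde K(x)^b .$$

We assumed that the fraction of labels with $f>0$ was typical. The contrary event has probability at most $2e^{-2\varepsilon^2n'}$. On it, (11) holds with all vertex weights replaced by a constant. This increases the last bound by a factor at most $C^{k+1}=e^{o(n)}$, so the displayed estimate remains valid.

Bound each coefficient by evaluating its series at $z$. Since $k^2/n'=o(k)$, we obtain
$$\|\Phi\|_{L^2(Q)}\le Ce^{o(k)}\,k!\,w_IM\Big(\frac\alpha{n'p_1z}\Big)^{k/2}. \tag{12}$$

**Step 5: Conclusion.** Under $Q$, the source label is independent of the list. It is listed with probability at most $q_n/n'$. Apply the Cauchy–Schwarz inequality to each signed measure, and then use (12), Lemma 5(a) and (9). The probability to be bounded is at most
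$$C\sqrt{\frac{q_n}n}\ \sum_{k<n_1}e^{o(k)}\Big(\frac{e^{2\varepsilon}\alpha L^2}{n'p_1z}\Big)^{k/2}.$$
As $n\to\infty$ and then $\varepsilon\to0$, the ratio in parentheses tends to $1/(\rho dz)<1$. For a fixed small $\varepsilon$ the sum is therefore bounded, and the whole expression tends to $0$. ∎

### H. Proof of Lemma 5

Let $R=1+1/\varepsilon$. We extend $s\mapsto g(\phi^s)$ to a holomorphic $L^2(Q_\sigma)$-valued function on the polydisc $|s_j|\le R$, with norm at most $M$. The alternating sum in (b) is, up to sign, the integral of the mixed derivative over $[0,1]^S$. Cauchy's estimate then gives (b).

A function of at most two coordinates of $s\in\{0,1\}^S$ is extended multilinearly. On the polydisc, its modulus is at most $(2R+1)^2$ times its largest modulus at a corner. We make layers 2 and 3 independent under $Q_\sigma$, so their norms multiply.

**Layer 2.** The reference law is Poisson with means
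$$a^0_{\{x,y\}}=\tilde h(|\sigma_x-\sigma_y|)-(1-\varepsilon/2)p=(\varepsilon/2+o(1))p.$$
Suppose a law of edge counts has generating function $\mathbb E\prod_e(1+y_e)^{N_e}=e^{a^0\cdot y}\Psi(y)$. Orthogonality of the Charlier polynomials shows that its density has squared norm
$$\sum_{\mathbf n}\big|[y^{\mathbf n}]\Psi\big|^2\frac{\mathbf n!}{(a^0)^{\mathbf n}}=\mathbb E|\Psi(y)|^2,$$
where the $y_e$ are independent centered circular complex Gaussians with $\mathbb E|y_e|^2=1/a_e^0$.

Let $r_i$ be the law of the redirected edge of orphan $i$. Then
$$\Psi(y)=e^{(a-a^0)\cdot y}\prod_i(1+r_i\cdot y).$$
Each $a_e$ and $r_{i,e}$ depends on at most two coordinates of $s$, which defines the extension. Put $b=a-a^0+\sum_ir_i$, and write $\|b\|_*^2=\sum_e|b_e|^2/a_e^0$. Since $|1+x|^2\le e^{2\operatorname{Re}x+|x|^2}$, the Cauchy–Schwarz inequality gives
$$\mathbb E|\Psi|^2\le e^{2\|b\|_*^2}\Big(\mathbb E\exp\Big(2\sum_i|r_i\cdot y|^2\Big)\Big)^{1/2}. \tag{13}$$

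We have $\|r_i\|_*^2\le C/D$. There are at most $10L(k+1)$ orphans, and each pair lies in the support of at most $20L$ of the extended vectors $r_i$. Their Gram matrix therefore has trace $o(k)$ and operator norm $O(L/D)=o(1)$.Diagonalizing it shows that the last factor of (13) is $e^{o(k)}$.

We now bound $b$. Below, $C_0$ denotes constants that depend only on $\rho$ and $d$. Let $m_j\le10L$ count the orphans with parent $j\in I$. At a corner, $b_e=0$ unless $e$ meets the label of a member, and always $|b_e|\le C_0L/n$. If $e$ joins the label of member $j$ to a non-special label of $\Omega$, then
$$a_e-a_e^0=-\frac{\ln(n_1/j)+o(L)}n,\qquad \sum_ir_{i,e}=\frac{(1+o(1))\,m_j}{(1-\delta)n}.$$
The first identity uses Lemma 1(c) and $t_+-t_*\le C/D$. Thus the redirected edges nearly replace the missing noise edges.

Each member can occupy at most two labels. At most $2\delta n$ labels are special or outside $\Omega$. Throughout the polydisc, therefore,
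$$\|b\|_*^2\le C_0\varepsilon^{-5}\sum_{j\in I}\Big(\delta+\frac{(m_j-\ln(n_1/j))^2}{L^2}\Big)\le C_0\varepsilon^2(k+1)+C|I_{\rm bad}|, \tag{14}$$
where $I_{\rm bad}=\{j\in I:|m_j-\ln(n_1/j)|>\delta L\}$.

At most $k/\sqrt L=o(k)$ members satisfy $j\le k/\sqrt L$. For every other member, $\sum_{i\in I,\,i>j}1/i\le\sqrt L$, and hence $\mathbb Em_j=\ln(n_1/j)+o(L)$. Independence of the parents gives
$$\mathbb E\exp\Big(\sum_jx_jm_j\Big)\le\exp\Big(\sum_j(e^{x_j}-1)\,\mathbb Em_j\Big)$$
for all real $x_j$. Take $x_j=\pm x$ with $x$ small, and sum over the signs. This shows that any $l$ given members with $j>k/\sqrt L$ are all bad with probability at most $(2e^{-L/C})^l$. Expanding the product over members gives
$$\mathbb Ee^{C|I_{\rm bad}|}=e^{o(k)}. \tag{15}$$

**Layer 3.** We need only consider the labels $y$ of the nodes in $(n_1,n_2]$ and the labels $y\in\Omega$ with $\sigma_y<t_+$. All other lists are pure Poisson under both laws. Put $h_y(t)=h(\sigma_y-t)\mathbf 1\{t<\sigma_y\}$ and
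$$\pi_y^0(x)=\frac{h_y(\sigma_x)}{\sum_{x'}h_y(\sigma_{x'})+\sum_{j\in I}h_y(t_j)}.$$
Under $Q_\sigma$ the lists are independent. The list of $y$ receives the additional entry $x$ with probability $\pi_y^0(x)$, and no additional entry with the remaining probability. The remaining probability is at least $1/(2n)$, since $1\in I$. Also $\pi_y^0(x)\le2/n_1$.

The true law of the additional entry is
$$\pi_y(x)=\mathbf 1\{y\text{ is not a member's label}\}\,\frac{h_y(t_x)}{\sum_{x'}h_y(t_{x'})}.$$
Extend the indicator and every term $h_y(t_x)$ linearly in the relevant coordinate of $s$. For $y\notin\Omega$, the denominators of $\pi_y$ and $\pi_y^0$ are equal. For $y\in\Omega$, the reference denominator is at least $\delta D/2$, and the two differ by at most $C(k+1)p=o(D)$. So the extension is holomorphic.

For non-special $y$, the difference $\pi_y-\pi_y^0$ has at most $2k+1$ special entries, each of size at most $C/n_1$. Its other entries have size at most $C(k+1)/n^2$. For special $y$, all entries have size at most $C/n$. Consequently,
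$$\frac1{p_3}\sum_y\|\pi_y-\pi_y^0\|_2^2\le\frac{C(k+1)n}{p_3n_1^2}\le\frac{C(k+1)L}{D}=o(k). \tag{16}$$

Let $N_x$ be the counts in a pure Poisson list. Relative to this list, the reference law has density $q$ and the extended true law has density $q+W$, where
$$q=1+\sum_x\pi_y^0(x)\Big(\frac{N_x}{p_3}-1\Big),\qquad W=\sum_x(\pi_y-\pi_y^0)(x)\Big(\frac{N_x}{p_3}-1\Big).$$
The squared norm of the density for this list is $1+\mathbb E[|W|^2/q]$.

We have $q\ge1/(2n)$. The Poisson lower-tail bound gives $\mathbb P(q<1/2)\le e^{-n_1p_3/16}$, which is smaller than any power of $1/n$. Moreover, $\mathbb E|W|^4\le Cp_3^{-1}(\mathbb E|W|^2)^2$. Applying the Cauchy–Schwarz inequality on $\{q<1/2\}$ yields
$$\mathbb E[|W|^2/q]\le3\,\mathbb E|W|^2=3\|\pi_y-\pi_y^0\|_2^2/p_3 .$$
By (16), layer 3 has norm $e^{o(k)}$.

By (13) and (14), we may therefore take
$$M=\exp\big(C_0\varepsilon^2(k+1)+C|I_{\rm bad}|+o(k)\big)$$
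when the bound on children holds. Equation (15) gives (a) for small $\varepsilon$ and large $n$. ∎
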